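# On the dimension and finiteness of solution sets in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the solution sets of the semidefinite linear complementarity problem for a nondegenerate Lyapunov transformation $L_A(X)=AX+XA^T$. Let $d$ be the largest dimension of a solution set, and let $\nu$ be the number of negative eigenvalues of $L_A+L_A^T$. In the first part, we prove that $\nu/120\le d\le\nu$ whenever $\nu\ge8$. For symmetric $A$ of order at least three, we prove that $\nu/30\le d\le \nu$ whenever $\nu\ge3$, and the threshold three is sharp. These bounds disprove a finiteness conjecture of Gowda and Song and answer in the negative their question whether the P-property implies finiteness. In the second part, we show that every compact real algebraic set is homeomorphic to a union of connected components of a solution set. Here $A$ can be a suitable positive stable matrix, or any symmetric matrix with sufficiently many distinct negative eigenvalues.

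## 1. Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$. For a linear transformation $L$ on $S^n$ and $Q\in S^n$, the *semidefinite linear complementarity problem* SDLCP$(L,Q)$ asks for a matrix $X\in S^n$ with

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad XY=0. \tag{1}$$

Its solution set is denoted by $\mathrm{SOL}(L,Q)$.

In the standard linear complementarity problem, all solution sets of a matrix are finite exactly when its principal minors are nonzero [3]. Gowda and Song [7] found a semidefinite counterpart. They call $L$ *nondegenerate* if $XL(X)=0$ forces $X=0$. They prove that $\mathrm{SOL}(L,Q)$ is finite for all $Q$ if and only if $L$ is nondegenerate and every solution, for every $Q$, is *locally-star-like*. Malik and Mohan [10], [11] later studied the geometry of the problem, and finiteness over general cones, by means of complementary cones.

The locally-star-like condition refers to the solution sets themselves, so it leaves finiteness undecided even for the Lyapunov transformation

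$$L_A(X):=AX+XA^T,\qquad A\in\mathbb R^{n\times n}.$$

The infinite solution sets exhibited in [7] for nondegenerate $L_A$ come from a repeated negative eigenvalue. Three questions are left open there.

1. Are all solution sets finite when $A$ is symmetric, $L_A$ is nondegenerate, and the negative eigenvalues of $A$ are simple? An affirmative answer is conjectured.
2. Are they finite when $A$ is positive stable or, more generally, when $L$ has the P-property?
3. How can the locally-star-like property be verified?

We know of no earlier answers to these questions.

In the first part of the paper, we determine up to an absolute factor how large the solution sets of $L_A$ can be. Let $d$ be their largest dimension, so that finiteness means $d=0$. Let $\nu$ be the number of negative eigenvalues of $L_A+L_A^T$. For every nondegenerate $L_A$ with $\nu\ge8$, we prove that

$$\nu/120\le d\le\nu .$$

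For symmetric $A$ with $n\ge3$, the numbers $8$ and $120$ improve to $3$ and $30$ (Theorem 8). Thus the first two questions have negative answers, and in both classes $d$ can be of order $n^2$. For symmetric matrices of order two or three, and for those of larger order with at most two distinct eigenvalues, we replace the locally-star-like condition by an exact eigenvalue test (Theorem 10).

In the second part, we show that every compact real algebraic set occurs, up to homeomorphism, as a union of components of a solution set, in each of the two classes above (Theorem 11). As a consequence, verifying the locally-star-like property is co-NP-hard even for positive stable $A$.

## 2. Preliminaries

We use the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ on $S^n$ and the Frobenius norm $\|\cdot\|$ on all matrices. A *projection* $P$ is always an orthogonal projection, and $P^\perp:=I-P$. For a subspace $W\subseteq\mathbb R^n$, the *compression* $A_W$ is the operator on $W$ with $u^TA_Ww=u^TAw$ for $u,w\in W$. The spectrum of $A$ is $\sigma(A)$, and $A$ is *positive stable* if $\sigma(A)$ lies in the open right half-plane.

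A solution of (1) is *locally-star-like* if the segment joining it to any sufficiently close solution consists of solutions. The transformation $L$ has the *P-property* if $XL(X)=L(X)X\preceq0$ forces $X=0$.

Solution sets are semialgebraic, and dimension is meant in the semialgebraic sense.

**Definition 1.** For a linear transformation $L$ on $S^n$, put
$$d(L):=\max_{Q\in S^n}\dim \mathrm{SOL}(L,Q).$$
The *negative index* $\nu(L)$ is the number of negative eigenvalues of $L+L^T$, counted with multiplicity. We abbreviate $d(L_A)$ and $\nu(L_A)$ to $d(A)$ and $\nu(A)$.

Throughout, $s_1\le\dots\le s_n$ are the eigenvalues of $(A+A^T)/2$, with orthonormal eigenvectors $e_1,\dots,e_n$. Since $L_A^T=L_{A^T}$,

$$\nu(A)=\#\{(i,j): i\le j,\ s_i+s_j<0\}. \tag{2}$$

Both $d(A)$ and $\nu(A)$ are invariant under orthogonal similarity.

The next proposition collects results from [6] and from Theorems 4 and 7 of [7]. Item (iii) is contained in the proof of the latter theorem.

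**Proposition 2.**

(i) *$L_A$ is nondegenerate if and only if $0\notin\sigma(A)+\sigma(A)$, if and only if $L_A$ is invertible.*

(ii) *$d(L)=0$ if and only if $L$ is nondegenerate and all solutions, for all $Q$, are locally-star-like.*

(iii) *For nondegenerate $L$, a solution is locally-star-like if and only if it is isolated.*

(iv) *$L_A$ has the P-property if and only if $A$ is positive stable.*

We also use four standard facts.

* Injective semialgebraic maps preserve dimension [1, section 2.8].
* (Curve selection [1, section 8.1].) If $x$ is in the closure of a semialgebraic set, there is a curve $x(t)$, analytic near $0$, with $x(0)=x$ and with $x(t)$ in the set for small $t>0$.
* By Chevalley's theorem, the image of a complex algebraic set under a polynomial function is finite or cofinite in $\mathbb C$. Hence a polynomial that is bounded on such a set takes finitely many values there, and an infinite complex algebraic set is unbounded.
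* (Rellich's theorem [8, Chapter II].) For $C,E\in S^n$, the eigenvalues of $C+\tau E$ and an orthonormal basis of eigenvectors can be chosen analytic in $\tau\in\mathbb R$.

## 3. The negative index and the dimension of SDLCP solution sets

The upper bound holds for all nondegenerate transformations. Its proof adapts the usual uniqueness argument for monotone problems.

**Proposition 3.** *If $L$ is nondegenerate, then $d(L)\le\nu(L)$.*

*Proof.* Let $\mathcal N$ be the span of the eigenvectors of $L+L^T$ with negative eigenvalues. Take two solutions $X_1,X_2$ of SDLCP$(L,Q)$, and put $Y_i=L(X_i)+Q$ and $Z=X_1-X_2$. If $Z\perp\mathcal N$, then
$$0\le\langle Z,L(Z)\rangle=-\langle X_1,Y_2\rangle-\langle X_2,Y_1\rangle\le0 .$$
Hence $X_1Y_2=X_2Y_1=0$, so $ZL(Z)=0$ and $Z=0$. The orthogonal projection onto $\mathcal N$ is therefore injective on $\mathrm{SOL}(L,Q)$. ∎

For the lower bound we construct solutions that are projections, as are those of [7, Example 1].

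**Lemma 4.** *Suppose that $A_W$ is symmetric and that $M$ is a symmetric operator on $W$ with $M-A_W\succ0$. Let $\mathcal P(M)$ be the set of projections $P$ with range in $W$ such that*
$$PM=MP,\qquad P(A_W+M)P=0 .$$
*There is a matrix $Q\succ0$ with $(A+Q)w=Mw$ for all $w\in W$. For any such $Q$, every $P\in\mathcal P(M)$ solves SDLCP$(L_A,Q)$, and $L_A(P)+Q=P^\perp QP^\perp$.*

*Proof.* Relative to $W\oplus W^\perp$, take $Q_{11}=M-A_W$ and $Q_{21}=Q_{12}^T=-A_{21}$, and let $Q_{22}$ be a large multiple of $I$. This proves existence.

Now let $P\in\mathcal P(M)$ and $Y=AP+PA^T+Q$. Then
$$YP=(A+Q)P+PA^TP=P(M+A_W)P=0 .$$
Hence $Y=P^\perp YP^\perp=P^\perp QP^\perp\succeq0$. ∎

For $M=-\alpha I$, the condition on $P$ is $PAP=\alpha P$. This equation defines the higher-rank numerical range of Choi, Kribs, and Życzkowski [2]. Below we use their device of pairing a small eigenvalue with a large one; see also Fan and Pall [5].

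**Lemma 5.** *Let $A_W$ be symmetric with eigenvalues $b_1\le\dots\le b_k$. Let $I_1,\dots,I_\ell$ be disjoint subsets of $\{1,\dots,k\}$, and let $r_a$ be integers with $1\le r_a\le|I_a|$. Suppose that, for each $a$, the $r_a$th smallest and the largest of the numbers $b_i$, $i\in I_a$, have a negative sum. Then*
$$d(A)\ge\sum_{a=1}^\ell r_a\,(|I_a|-2r_a).$$

*Proof.* We may discard the sets with $|I_a|\le2r_a$. Fix a remaining set, and put $m=|I_a|$ and $r=r_a$. Let $B=\operatorname{diag}(\beta_1,\dots,\beta_m)$ be the corresponding block of $A_W$, with entries in nondecreasing order. Choose $\alpha$ with $\alpha+\beta_m<0$ such that either
$$\beta_r<\alpha<\beta_{m-r+1}\qquad\text{or}\qquad\beta_r=\alpha=\beta_{m-r+1}.$$
Write $B-\alpha I=\operatorname{diag}(N_-,N_0,N_+)$, with blocks of orders $r$, $m-2r$, and $r$. To each small $C\in\mathbb R^{(m-2r)\times r}$ we attach an $r$-dimensional subspace on which the form $B-\alpha I$ vanishes.

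In the first case, $N_-\prec0\prec N_+$, and we take the column space of
$$\begin{bmatrix}I\\ C\\ N_+^{-1/2}\,(-N_--C^TN_0C)^{1/2}\end{bmatrix}.$$

In the second case, $N_0=0$. For each $i\le r$, fix a unit vector $u_i$, supported on the coordinates $i$ and $m+1-i$, with $u_i^TBu_i=\alpha$. We take the span of the vectors $u_i+c_i$, where $c_i$ is the $i$th column of $C$ placed in the middle coordinates.

In both cases the subspace depends injectively and semialgebraically on $C$. So the projections $P$ with $P(B-\alpha I)P=0$ form a set of dimension at least $r(m-2r)$.

Do this for every block, obtaining numbers $\alpha_a$. Apply Lemma 4 on the sum of the blocks, with $M=\bigoplus_a(-\alpha_aI)$. Its positivity hypothesis holds by the choice of the $\alpha_a$, and $\mathcal P(M)$ contains all direct sums of the projections just constructed. ∎

The next lemma removes the skew-symmetric part $K:=(A-A^T)/2$ at the cost of a factor four.

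**Lemma 6.** *For every $A$, there is a subspace $W$ of dimension $\lceil n/2\rceil$ such that $A_W$ is symmetric and its ordered eigenvalues satisfy $b_i\le s_{2i-1}$. Consequently, $\nu(A)\le4\nu(A_W)$.*

*Proof.* For $i=1,\dots,\lceil n/2\rceil$, choose a unit vector $w_i\in\operatorname{span}(e_1,\dots,e_{2i-1})$ orthogonal to $w_j$ and $Kw_j$ for all $j<i$. This is possible because there are only $2i-2$ conditions. On the span $W$ of these vectors, $K_W=0$. The Courant–Fischer formula, applied to $\operatorname{span}(w_1,\dots,w_i)$, gives $b_i\le s_{2i-1}$.

If $s_i+s_j<0$, then $b_{\lceil i/2\rceil}+b_{\lceil j/2\rceil}<0$. Since the map $(i,j)\mapsto(\lceil i/2\rceil,\lceil j/2\rceil)$ is at most four-to-one, the last assertion follows from (2). ∎

**Lemma 7.** *Each of the following conditions implies $d(A)\ge1$:*

(i) *$n\ge4$ and $s_3<0$;*

(ii) *$n\ge5$ and $s_1+s_5<0$;*

(iii) *$A$ is symmetric, $n\ge3$, and $\nu(A)\ge3$;*

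(iv) *$\nu(A)\ge8$.*

*Proof.* If $A_W=\alpha I$ on a plane $W$ and $\alpha<0$, then Lemma 4 with $M=-\alpha I$ gives a circle of solutions.

(i) We construct such a plane. (For the corresponding existence question over $\mathbb C$, see [9].) For $0\le\varphi\le\pi$, put
$$w=\cos\varphi\,e_2+\sin\varphi\,e_3,\qquad \alpha=w^TAw\in[s_2,s_3],\qquad u=\sqrt{1-\theta}\,e_1+\sqrt\theta\,e_4 .$$
Here $\theta=(\alpha-s_1)/(s_4-s_1)$, or $\theta=0$ if $s_1=s_4$. The symmetric part of $A$ compresses to $\alpha I$ on $\operatorname{span}(u,w)$. Since $u(\pi)=u(0)$ and $w(\pi)=-w(0)$, the continuous function $u^TKw$ has a zero. At that zero, $A$ itself compresses to $\alpha I$.

(ii) Lemma 6 gives $b_1+b_3<0$. Apply Lemma 5 to the set $\{1,2,3\}$ with $r=1$.

(iii) By (2), either $s_1+s_3<0$ or $s_2<0$. In the first case, apply Lemma 5 as in (ii), with $W=\mathbb R^n$. In the second, choose a unit vector $u\in\operatorname{span}(e_1,e_3)$ with $u^TAu=s_2$. Then $A$ compresses to $s_2I$ on $\operatorname{span}(u,e_2)$.

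(iv) Here $n\ge4$. If neither (i) nor (ii) held, every pair counted in (2) would have $i\le2$ and $j\le4$. There are only seven such pairs. ∎

We come to the main result.

**Theorem 8.** *Let $A\in\mathbb R^{n\times n}$, and suppose that $L_A$ is nondegenerate.*

(a) *If $\nu(A)\ge8$, then $\nu(A)/120\le d(A)\le\nu(A)$.*

(b) *If $A$ is symmetric, $n\ge3$, and $\nu(A)\ge3$, then $\nu(A)/30\le d(A)\le\nu(A)$.*

*Proof.* Proposition 3 gives the upper bounds, and Lemma 7 gives $d:=d(A)\ge1$. We show that

$$\nu(A_W)\le30\,d\quad\text{whenever $A_W$ is symmetric.} \tag{3}$$

Then (b) follows by taking $W=\mathbb R^n$, and (a) follows from Lemma 6.

Let $b_1\le\dots\le b_k$ be the eigenvalues of $A_W$, and let $p$ of them be negative. We may assume $p\ge1$. For $i\le p$, put $m_i=\#\{j:b_i+b_j<0\}$. Then $m_1\ge\dots\ge m_p\ge p$ and
$$\nu(A_W)=\sum_{i=1}^p(m_i-i+1).$$

Let $\ell$ be the largest integer with $t:=2^\ell-1\le p$. For $1\le a\le\ell$, put $r_a=2^{a-1}$ and $n_a=m_{2^a-1}$, and put $n_{\ell+1}=t$. Since $n_1\ge\dots\ge n_{\ell+1}=t$, the sets
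$$I_a=\{2^{a-1},\dots,2^a-1\}\cup\{j: n_{a+1}<j\le n_a\}$$
are disjoint. The $r_a$th index of $I_a$ is $2^a-1$, and its largest index is at most $n_a$. So Lemma 5 applies. As $\sum_a r_a^2=t(t+2)/3$, it gives

$$\sum_{a=1}^\ell r_a(n_a-n_{a+1})\le d+\frac{t(t+2)}3 . \tag{4}$$

The ranges $2^a-1\le i\le2^{a+1}-2$, for $1\le a\le\ell$, cover $\{1,\dots,p\}$, and $m_i\le n_a$ for $i\le p$ in the $a$th range. Therefore
$$\sum_{i=1}^p(m_i-t)\le\sum_{a=1}^\ell2^a(n_a-t)=\sum_{a=1}^\ell(2^{a+1}-2)(n_a-n_{a+1})\le4\sum_{a=1}^\ell r_a(n_a-n_{a+1}).$$
Also $\sum_{i\le p}(t-i+1)\le t(t+1)/2$. Adding these two estimates and using (4), we get
$$\nu(A_W)\le4d+\frac{11t^2+19t}6 .$$

If $t=1$, the last term equals $5\le26d$. If $t\ge3$, apply Lemma 5 to the single set $\{1,\dots,t\}$ with $r=(t+1)/4$. This gives $d\ge(t^2-1)/8$, and hence
$$26d-\frac{11t^2+19t}6\ \ge\ \frac{(t-3)(17t+13)}{12}\ \ge\ 0 .$$
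This proves (3). ∎

In particular, the conjecture of [7] fails for every matrix of order at least three that satisfies its hypotheses and has two or more negative eigenvalues. Here is a small instance.

**Example 1.** Let $A=-\operatorname{diag}(1,2,3)$ and $Q=\operatorname{diag}(3,4,5)$. By Lemma 4 with $M=2I$, the matrix $vv^T$ is a solution for every unit vector $v$ with $v_1^2=v_3^2$.

The next example answers the second question.

**Example 2.** Let $A_n$ be the upper triangular matrix of order $n$ with every diagonal entry equal to $1$ and every entry above the diagonal equal to $4$. It is positive stable, so $L_{A_n}$ has the P-property. Here $s_1=\dots=s_{n-1}=-1$ and $s_n=2n-1$. Lemma 7 gives $d(A_4)\ge1$, and Theorem 8 gives
$$\frac{n(n-1)}{240}\le d(A_n)\le\frac{n(n-1)}2\qquad(n\ge5).$$
The same conclusions hold for all matrices near $A_n$.

For an instance that can be checked by hand, take
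$$A=\begin{bmatrix}1&4\\0&1\end{bmatrix}\oplus\begin{bmatrix}1&4\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}5&1\\1&1\end{bmatrix}\oplus\begin{bmatrix}5&1\\1&1\end{bmatrix}.$$
Then $\frac12vv^T$ is a solution for every $v=(\cos\theta,-\cos\theta,\sin\theta,-\sin\theta)^T$.

We have not optimized the constants $30$ and $120$. Some gap between the upper and lower bounds is unavoidable, however.

**Example 3.** For $A=\operatorname{diag}(-2,1,\dots,1)$ we have $\nu(A)=n$, and Lemma 5 gives $d(A)\ge n-2$. Thus $d/\nu\to1$ as $n\to\infty$.

For $A=-I$, a solution satisfies $2X^2=XQ$. It therefore commutes with $Q$, and on the eigenspace of $Q$ for an eigenvalue $q$ it is $q/2$ times a projection. Hence $d(-I)=\lfloor n^2/4\rfloor$, attained at $Q=2I$, and $d/\nu\to1/2$.

## 4. Finiteness of solution sets when the negative index is small

We now examine the thresholds in Theorem 8. Consider the condition

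$$y\in\mathbb C^n,\quad y^TA^ky=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad y=0. \tag{5}$$

By the Vandermonde determinant, (5) holds for symmetric matrices with distinct eigenvalues.

**Lemma 9.** *Let $n\le3$. Suppose that $L_A$ is nondegenerate, (5) holds, and $d(A)>0$. Then one of the following holds:*

(i) *$A_W=\alpha I$ for some plane $W$ and some $\alpha\le0$;*

(ii) *$n=3$, $A$ is symmetric, and $s_1+s_3\le0$.*

*Proof.* Fix $Q$ with infinitely many solutions. Each has $\operatorname{rank}X\le1$ or $\operatorname{rank}Y\le1$.

Suppose that infinitely many have $Y=yy^T$. Then the algebraic set
$$\{y\in\mathbb C^n: L_A^{-1}(yy^T-Q)\,y=0\}$$
is infinite, hence unbounded. Dividing the equation by $\|y\|^3$ and passing to a limit, we obtain $y\ne0$ and a complex symmetric $Z$ with
$$AZ+ZA^T=yy^T,\qquad Zy=0 .$$
Put $y_k=(A^T)^ky$. If $Zy_k=0$, then $(y^Ty_k)^2=y_k^T(AZ+ZA^T)y_k=0$, and so $Zy_{k+1}=(yy^T-AZ)y_k=0$. By induction $y^Ty_k=0$ for all $k$, contrary to (5).

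Thus infinitely many solutions have the form $X=vv^T$. For these, $Yv=0$ reads

$$(xA+hI+Q)v=0,\qquad x:=v^Tv,\quad h:=v^TAv. \tag{6}$$

We claim that $x$ and $h$ are bounded on the set of complex solutions of (6). If not, take a sequence with $|x|+|h|\to\infty$ along which
$$v/\|v\|\to z,\qquad (x,h)/(|x|+|h|)\to(x_0,h_0).$$
Then $(x_0A+h_0I)z=0$. So $x_0\ne0$ and $Az=\lambda z$ with $\lambda=-h_0/x_0$. The identity $h\,v^Tv=x\,v^TAv$ gives $2\lambda z^Tz=0$ in the limit. Nondegeneracy gives $\lambda\neq0$, so $z^TA^kz=\lambda^kz^Tz=0$ for all $k$. This contradicts (5) and proves the claim.

Consequently, infinitely many real $v$ with $vv^T\in\mathrm{SOL}(L_A,Q)$ share the same $x>0$ and $h$. They lie in $W=\ker(xA+hI+Q)\subseteq\mathbb R^n$, so $\dim W\ge2$. With $\alpha=h/x$, we have $Q_W=-x(A_W+\alpha I)$, and so $A_W$ is symmetric. For such a $v$ and a unit vector $u\in W$ orthogonal to it, $u^TQu=u^TYu\ge0$. Hence

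$$u^TAu+\alpha\le0. \tag{7}$$

If $\dim W=2$, the form $A_W-\alpha I$ vanishes on infinitely many unit vectors. So it is zero, and (7) gives (i).

If $\dim W=3$, then $A$ is symmetric. Its compression to a plane containing $v$ and $e_3$ has trace at least $s_1+s_3$, and this trace is at most zero by (7). This gives (ii). ∎

**Theorem 10.** *Let $A\in S^n$.*

(a) *If $n=2$, all solution sets of $L_A$ are finite if and only if $0\notin\sigma(A)+\sigma(A)$ and $A$ is not a negative multiple of $I$.*

(b) *Suppose that $n=3$, or that $n\ge3$ and $A$ has at most two distinct eigenvalues. Then all solution sets of $L_A$ are finite if and only if $0\notin\sigma(A)+\sigma(A)$ and $\nu(A)\le2$.*

*Proof.* Necessity follows from Proposition 2 and Lemmas 4 and 7. For sufficiency, Proposition 3 allows us to assume $\nu(A)\ge1$.

Suppose first that $n\le3$ and that the eigenvalues are distinct. If $d(A)>0$, then Lemma 9 applies. For $n=2$ it makes $A$ scalar, which is false. For $n=3$, interlacing shows that $\alpha=s_2$ in alternative (i), so $s_2\le0$ or $s_1+s_3\le0$. Nondegeneracy makes the inequality strict. Then $\nu(A)\ge3$, a contradiction.

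In the remaining case, $n\ge3$ and we may take $A=\operatorname{diag}(\lambda,\mu,\dots,\mu)$ with $\lambda<0<\lambda+\mu$. Put $D=\operatorname{diag}(\delta,1,\dots,1)$, where $\delta^2=2\mu/(\lambda+\mu)$. Replace $X$ by $D^{-1}XD^{-1}$ and $Y$ by $DYD/(2\mu)$. This substitution preserves semidefiniteness, complementarity, and nondegeneracy. It turns the linear relation in (1) into
$$Y=X-\kappa X_{11}E-C,$$
where $E=\operatorname{diag}(1,0,\dots,0)$, $\kappa=1-\delta^4\lambda/\mu$, and $C=-DQD/(2\mu)$. The set of all $X\in S^n$ with

$$X(X-\kappa X_{11}E-C)=0 \tag{8}$$

is bounded, since a limit of normalized unbounded solutions would violate nondegeneracy.

A solution $X$ of the complementarity problem is the positive part of $X-Y=C+\tau E$, where $\tau=\kappa X_{11}$. In particular, $\tau$ determines $X$. By Rellich's theorem, write $C+\tau E=\sum_iz_i(\tau)u_i(\tau)u_i(\tau)^T$ analytically. For $\mathcal I\subseteq\{1,\dots,n\}$, let $X_{\mathcal I}(\tau)$ be the sum of the terms with $i\in\mathcal I$.

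If there were infinitely many solutions, then for some $\mathcal I$ the equation $\tau=\kappa X_{\mathcal I}(\tau)_{11}$ would hold on an infinite bounded set. By analyticity it would hold on all of $\mathbb R$. Then $X_{\mathcal I}(\tau)$ would be an unbounded family of solutions of (8), which is impossible. ∎

**Remarks.** The matrix $\operatorname{diag}(-2,1,3)$ has $\nu=2$ and $d=0$. So the threshold in Theorem 8(b) is sharp.

Lemma 9 also shows that $d(A)=0$ for almost every $A\in\mathbb R^{3\times3}$. Indeed, (5) holds when the resultant of the forms $y^Ty$, $y^TAy$, $y^TA^2y$ is nonzero, and this resultant is not identically zero in $A$. Either alternative of the lemma makes $A$ and $(A+A^T)/2$ share an eigenvalue, because a matrix of order three with a $2\times2$ zero block is singular. Sharing an eigenvalue is a proper algebraic condition, as the matrix $A_3$ of Example 2 shows. Hence there are matrices with $\nu=6$ and $d=0$, and the threshold in Theorem 8(a) is within one of the best possible.

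We do not decide finiteness for all matrices with $1\le\nu\le7$. For symmetric nondegenerate $L_A$ (that is, $A\in S^n$), the case left open is $n\ge4$ with $\nu\in\{1,2\}$ and at least three distinct eigenvalues.

## 5. Algebraic sets as SDLCP solution sets and the locally-star-like property

Theorem 8 concerns the size of solution sets, and we now turn to their shape. The next result is a universality theorem, in the spirit of the one Datta [4] proved for Nash equilibria.

Given $N_1,\dots,N_p\in S^k$ with $p\geq 1$ and $k\ge2$, put
$$\mathcal Z=\{vv^T: v\in\mathbb R^k,\ v^Tv=1,\ v^TN_jv=0\text{ for }j=1,\dots,p\}.$$
This is a copy of the real projective variety defined by the forms $N_j$. We say that $A$ *realizes* $\mathcal Z$ if, for some $Q$, an injective affine map carries $\mathcal Z$ onto an open and closed subset of $\mathrm{SOL}(L_A,Q)$.

**Theorem 11.** *Let $m=(p+1)k$. Then $\mathcal Z$ is realized*

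(a) *by every symmetric matrix with at least $2m$ distinct negative eigenvalues;*

(b) *by some positive stable matrix of order $2m$.*

*Proof.* Split $\mathbb R^m$ into blocks of size $k$, numbered $0,\dots,p$. Let $R=\operatorname{diag}(0,I,2I,\dots,pI)$. Let $F\in S^m$ have blocks $F_{0j}=F_{j0}=I$ and $F_{jj}=N_j$ for $j\ge1$, and all other blocks zero. Put $N=F-R$. We shall use numbers $\alpha<0$ and $\varepsilon>0$ with

$$\varepsilon\,(\|N\|+8p\|N\|^2)\le|\alpha|/4. \tag{9}$$

In case (a), choose $\alpha<0$ with $s_m<\alpha<s_{n-m+1}$. Take $\varepsilon$ so small that (9) holds and the eigenvalues $\beta_1,\dots,\beta_m$ of $\alpha I+\varepsilon N$ lie in $(s_m,s_{n-m+1})$. Choose unit vectors $w_i\in\operatorname{span}(e_i,e_{n+1-i})$ with $w_i^TAw_i=\beta_i$. On their span, $A$ compresses to $\operatorname{diag}(\beta_1,\dots,\beta_m)$. After an orthogonal change of basis, the leading $m\times m$ block of $A$ is therefore $\alpha I+\varepsilon N$. Put $J=0$.

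In case (b), take $\alpha=-1$, any $\varepsilon>0$ satisfying (9), and
$$A=\begin{bmatrix}-I+\varepsilon N&-2I\\2I&3I\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\0&0\end{bmatrix}.$$
Diagonalizing $N$ splits $A$ into $2\times2$ matrices with trace $\beta+3$ and determinant $3\beta+4$, where $\beta\ge-5/4$. So $A$ is positive stable.

In both cases, $A+4J$ is symmetric and $J$ vanishes on the span $W$ of the first $m$ coordinate vectors. Put $c=\|A-\alpha I\|$ and

$$D=\operatorname{diag}(\varepsilon R,\ \omega I),\qquad Q=D-\alpha I-A-4J. \tag{10}$$

The leading block of $Q$ is $-2\alpha I+\varepsilon(R-N)\succ0$. We can thus choose $\omega$ so large that

$$Q\succ0,\qquad\omega\ge2\varepsilon p,\qquad 8(c^2+c)/\omega\le|\alpha|/4. \tag{11}$$

Lemma 4 applies with $M=\varepsilon R-\alpha I$, for which $A_W+M=\varepsilon F$. So $\mathcal P(M)\subseteq\mathrm{SOL}(L_A,Q)$. In Appendix A we prove that $\mathcal P(M)$ is open in $\mathrm{SOL}(L_A,Q)$.

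The members of $\mathcal P(M)$ are the block diagonal projections $P=P_0\oplus\dots\oplus P_p$ on $W$ with $PFP=0$. This equation says that
$$P_0P_j=0,\qquad P_jN_jP_j=0\qquad(j\ge1).$$
The members whose blocks have ranks $k-1,1,\dots,1$ form a compact open subset of $\mathcal P(M)$. They are exactly the matrices
$$(I-Z)\oplus Z\oplus\dots\oplus Z,\qquad Z\in\mathcal Z,$$
extended by zero on $W^\perp$. ∎

**Corollary 12.** *Every compact real algebraic set $V$ is homeomorphic to a union of connected components of some $\mathrm{SOL}(L_A,Q)$. One may take for $A$ a suitable positive stable matrix, or any symmetric matrix whose number of distinct negative eigenvalues exceeds a bound depending only on $V$.*

*Proof.* By introducing new variables for monomials, we may assume that $V\subseteq\mathbb R^{k-1}$ is defined by equations of degree at most two. Homogenize them to quadratic forms $N_j$. Then $V$ is the part of $\mathcal Z$ lying in an affine chart. It is therefore open in $\mathcal Z$, and it is closed by compactness. Apply Theorem 11. ∎

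Our last result addresses the third question of the introduction.

**Corollary 13.** *Given rational $A$ and $Q$, with $A$ positive stable, and a rational $X_0\in\mathrm{SOL}(L_A,Q)$, it is co-NP-hard to decide whether $X_0$ is locally-star-like.*

*Proof.* The NP-complete partition problem asks whether given integers $a_1,\dots,a_p$ satisfy $\sum_i\pm a_i=0$ for some choice of signs. In the variables $v=(z,w_1,\dots,w_p)$, take the quadratic forms
$$\Big(\sum_ia_iw_i\Big)^2,\qquad w_i^2-w_1^2\quad(2\le i\le p).$$
The vector $(1,0,\dots,0)$ gives a point $Z_0\in\mathcal Z$. If no partition exists, then $\mathcal Z=\{Z_0\}$. If a sign vector $w$ gives a partition, the normalized vectors $(1,tw)$ show that $Z_0$ is not isolated.

Apply the construction of Theorem 11(b), and let $X_0$ be the image of $Z_0$. The leading block of $Q$ is at least $I$, its off-diagonal blocks are $-2I$, and its last block is $(\omega-2)I$. So $Q\succ0$ once $\omega>6$. Hence rational $\varepsilon$ and $\omega$ satisfying (9) and (11) can be computed in polynomial time. By Proposition 2(iii), $X_0$ is locally-star-like exactly when no partition exists. ∎

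## Appendix A

We keep the notation of the proof of Theorem 11 and show that $\mathcal P(M)$ is open in $\mathrm{SOL}(L_A,Q)$.

Suppose not. Curve selection gives an analytic curve $X(t)$ with $X(0)=P_*\in\mathcal P(M)$ and $X(t)\in\mathrm{SOL}(L_A,Q)\setminus\mathcal P(M)$ for small $t>0$. Since $Y(0)=P_*^\perp QP_*^\perp$ and $Q\succ0$, the ranks of $X(0)$ and $Y(0)$ add up to $n$. Therefore $X(t)$ has constant rank for small $t\ge0$. The projection $P=P(t)$ onto its range is the spectral projection for the eigenvalues near $1$, and so it is analytic.

Put $\Delta=X-P=P\Delta P$ and $B=A-\alpha I$. Multiply $YP=0$ on the left by $P^\perp$ and by $P$. Using (10), we obtain

$$P^\perp(A+Q)P=P^\perp(D-4J)P=-P^\perp B\Delta, \tag{12}$$

$$P(A+A^T+Q)P=-PA\Delta-\Delta A^TP. \tag{13}$$

**Step 1: the part of $P$ outside $W$.** Let $E$ be the projection onto $W^\perp$, and put $H=P(D-4J)P$. By (12),

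$$(D-4J)P=PH-P^\perp B\Delta. \tag{14}$$

We have $ED=\omega E$, $EJ=0$, and $JE=J$. Multiplying (14) on the left by $E$ gives

$$EP(\omega I-H)=-EP^\perp B\Delta. \tag{15}$$

The matrix $H(0)=P_*DP_*$ is symmetric with spectrum in $[0,\omega/2]$. So $\omega I-H$ is invertible near $t=0$, and at $t=0$ its inverse has operator norm at most $2/\omega$.

If $\Delta$ vanished identically, (15) would give $EP=0$ and $JP=0$. Then (12) and (13) would give $X=P\in\mathcal P(M)$, which is false. After rescaling $t$, we therefore have
$$\Delta=t^q\Delta_*+O(t^{q+1}),\qquad q\ge1,\quad\|\Delta_*\|=1,\quad\Delta_*=P_*\Delta_*P_* .$$
By (15),

$$EP=t^q\Phi+O(t^{q+1}),\qquad\|\Phi\|\le2c/\omega. \tag{16}$$

As $\Delta_*$ is supported on $W$, the number $\gamma:=\operatorname{tr}(A\Delta_*^2)$ satisfies

$$|\gamma|\ge|\alpha|-\varepsilon\|N\|. \tag{17}$$

Next we show that

$$P^\perp JP=O(t^{2q}),\qquad P^\perp DP=-P^\perp B\Delta+O(t^{2q}). \tag{18}$$

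The second estimate follows from the first and (12). The first is trivial in case (a). In case (b), we have $JD=\omega J$, $J^2=0$, and $JB=2I-2E+4J$. By (16), $JP=O(t^q)$, while $E\Delta=EP\Delta$ and $J\Delta$ are $O(t^{2q})$. Multiplying (14) on the left by $J$ thus gives
$$JP(\omega I-H)=-JB\Delta+JPB\Delta=-2\Delta+O(t^{2q}).$$
Since $P^\perp\Delta=0$, the first estimate follows.

**Step 2: the variation of $\operatorname{tr}(DP)$.** Partition $P$ into blocks $P_{ij}$ with $i,j\in\{0,\dots,p,\infty\}$, where $\infty$ refers to $W^\perp$. We have $DP-PD=P^\perp DP-(P^\perp DP)^T$. By (18), and because $B_W=\varepsilon N$, the leading $m\times m$ block of this matrix has norm at most $(2\varepsilon\|N\|+o(1))t^q$. For $i,j\le p$, its $(i,j)$ block is $\varepsilon(i-j)P_{ij}$. Hence
$$\sum_{i,j\le p,\ i\ne j}\|P_{ij}\|^2\le(4\|N\|^2+o(1))\,t^{2q}.$$
By (16),
$$\sum_{i\le p}\|P_{i\infty}\|^2\le\|EP\|^2=\operatorname{tr}P_{\infty\infty}\le(4c^2/\omega^2+o(1))\,t^{2q}.$$

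Every eigenvalue $\xi$ of $P_{ii}$ lies in $[0,1]$, and its distance from $\{0,1\}$ is at most $2\xi(1-\xi)$. Since $P_{ii}(0)$ is a projection and $P^2=P$, for small $t$ we get
$$|\operatorname{tr}P_{ii}-\operatorname{tr}P_{ii}(0)|\le2\operatorname{tr}(P_{ii}-P_{ii}^2)=2\sum_{j\ne i}\|P_{ij}\|^2 .$$
Combining these estimates gives
$$|\operatorname{tr}D(P-P_*)|\le\Big(2\varepsilon p\big(4\|N\|^2+4c^2/\omega^2\big)+4c^2/\omega+o(1)\Big)t^{2q}.$$
By analyticity and (11),

$$\operatorname{tr}D(P-P_*)=\rho\,t^{2q}+O(t^{2q+1}),\qquad|\rho|\le8\varepsilon p\|N\|^2+8c^2/\omega, \tag{19}$$

and this expansion may be differentiated.

**Step 3: comparison of $\gamma$ and $\rho$.** From $P^2=P$ we get $P'=PP'P^\perp+P^\perp P'P$. Hence $\Delta P'=\Delta P'P^\perp$ and $\operatorname{tr}(\Delta P')=0$. By (18),
$$\operatorname{tr}(DP')=2\operatorname{tr}(P'P^\perp DP)=-2\operatorname{tr}(\Delta P'A)+O(t^{2q}).$$
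Together with (19), this gives

$$\operatorname{tr}(\Delta P'A)=-q\rho\,t^{2q-1}+O(t^{2q}). \tag{20}$$

Now differentiate (13) and take the inner product with $\Delta$. The right side becomes $-2q\gamma\,t^{2q-1}+O(t^{2q})$. The left side becomes
$$2\operatorname{tr}(\Delta P'A^T)+2\operatorname{tr}\big(\Delta P'P^\perp(A+Q)P\big),$$
whose second term is $O(t^{2q})$ by (12). Thus

$$\operatorname{tr}(\Delta P'A^T)=-q\gamma\,t^{2q-1}+O(t^{2q}). \tag{21}$$

Finally, $A-A^T=4(J^T-J)$. By (18) and (16),
$$\operatorname{tr}(\Delta P'J)=\operatorname{tr}(\Delta P'P^\perp JP)=O(t^{3q}),$$
$$\operatorname{tr}(\Delta P'J^T)=\operatorname{tr}\big(J(EP)'\Delta\big)=q\,t^{2q-1}\operatorname{tr}(J\Phi\Delta_*)+O(t^{2q}).$$
Subtracting (21) from (20), we find that $|\gamma-\rho|=4|\operatorname{tr}(J\Phi\Delta_*)|\le8c/\omega$. With (17), (19), (9), and (11), this yields
$$|\alpha|\le\varepsilon\|N\|+8\varepsilon p\|N\|^2+8(c^2+c)/\omega\le|\alpha|/2 ,$$
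a contradiction. Hence $\mathcal P(M)$ is open in $\mathrm{SOL}(L_A,Q)$. ∎

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] M.-D. Choi, D. W. Kribs, and K. Życzkowski, *Higher-rank numerical ranges and compression problems*, Linear Algebra Appl., 418 (2006), pp. 828–839.

[3] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[4] R. S. Datta, *Universality of Nash equilibria*, Math. Oper. Res., 28 (2003), pp. 424–432.

[5] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.

[6] M. S. Gowda and Y. Song, *On semidefinite linear complementarity problems*, Math. Program., 88 (2000), pp. 575–587.

[7] M. S. Gowda and Y. Song, *Some new results for the semidefinite linear complementarity problem*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 25–39.

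[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[9] C.-K. Li, Y.-T. Poon, and N.-S. Sze, *Condition for the higher rank numerical range to be non-empty*, Linear Multilinear Algebra, 57 (2009), pp. 365–368.

[10] M. Malik and S. R. Mohan, *Some geometrical aspects of semidefinite linear complementarity problems*, Linear Multilinear Algebra, 54 (2006), pp. 55–70.

[11] M. Malik and S. R. Mohan, *Cone complementarity problems with finite solution sets*, Oper. Res. Lett., 34 (2006), pp. 121–126.
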